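# A short proof of Poliquin's characterization of proximal subgradient mappings

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Poliquin characterized, by a monotone selection property, the proximal subgradient mappings of proper lower semicontinuous functions on $\mathbb{R}^n$ that are bounded below by a quadratic. We give a short, self-contained proof of both implications. It uses no conjugate duality, no subdifferential calculus and no differentiability theory for convex functions.

*Key words and phrases:* proximal subgradients, cyclic monotonicity, monotone selections.

## 1. Introduction

A basic question about any notion of subgradient is which set-valued mappings it produces. We consider this question for proximal subgradients. Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{\infty\}$ be *proper*, that is, finite somewhere. A vector $u$ is a *proximal subgradient* of $f$ at $x$, written $u\in\partial_pf(x)$, if $f(x)$ is finite and there is $t>0$ such that

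$$f(y)\ge f(x)+\langle u,y-x\rangle-\tfrac t2\|y-x\|^2 \tag{1.1}$$

for all $y$ near $x$. The function $f$ is *bounded below by a quadratic* if, for some $c\ge0$,

$$f(y)\ge-c\,(1+\|y\|^2)\quad\text{for all }y. \tag{1.2}$$

A set-valued mapping $T$ is *cyclically monotone* if

$$\sum_{i=0}^m\langle w_{i+1}-w_i,\,p_i\rangle\le0 \tag{1.3}$$

whenever $p_i\in T(w_i)$ for $i=0,\dots,m$, with indices read modulo $m+1$. Regrouping the sum and reversing the cycle gives the equivalent condition

$$\sum_{i=0}^m\langle w_i,\,p_{i+1}-p_i\rangle\le0. \tag{1.4}$$

The case $m=1$ is *monotonicity*. A cyclically monotone mapping is *maximal* if no pair can be added to its graph without destroying cyclic monotonicity.

Rockafellar [9] proved that the maximal cyclically monotone mappings are exactly the subdifferentials of proper lower semicontinuous convex functions. Spingarn [11] and Janin [4] treated lower-$C^1$ functions. Poliquin [8, Theorem 2.3] then characterized $\partial_pf$ for proper lower semicontinuous $f$ satisfying (1.2). His condition asks for an increasing family of selections that fit together, one dimension higher, into a maximal cyclically monotone mapping $M$. We restate it as Theorem 2.3 below.

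The proof in [8], the only one we know of, runs through the theory of the *quadratic conjugate*. It imports from [7] the formulas for the subdifferential of this conjugate and several properties of the associated maximizers. It then characterizes quadratic conjugates, by comparing two convex functions at points of differentiability and extending their equality first to the interior of the domain and then to its boundary. It also uses both halves of Rockafellar's theorem.

We replace this theory by two direct arguments.

* For sufficiency, write $M(w)$ as the set of minimizers of $g-\langle w,\cdot\rangle$, and let $f$ be the restriction of $g$ to a paraboloid. Every nonempty value of $M$ meets the paraboloid, so the restriction does not change the minimum. This identifies all the selections at once, including the boundary one.
* For necessity, project a candidate new value onto $M(w)$ and test monotonicity in the direction of the residual. The residual must vanish.

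The only other tools are two short known lemmas, which we prove in full. We take for granted elementary compactness facts, including that a compact subset of $\mathbb{R}^{n+1}$ has a compact convex hull, and the projection onto a closed convex set.

Several ingredients come from earlier work. The paraboloid and the selections are Poliquin's, and he also expresses $f$ as the restriction of a convex function. The computation that ends our proof corresponds to [8, Theorem 2.1(c)]. Testing monotonicity along a short segment is Minty's device [6]; see Löhne [5] for a general maximality criterion of this kind. For a fixed parameter, Gribonval and Nikolova [3] recover a function from a convex potential for the inverse of a selection of its proximal mapping, and Bednarczuk and Tran [1] extend this to abstract convexity. Maximal monotonicity of the convexified proximal mapping, again for a fixed parameter, appears in Chen, Wang and Planiden [2].

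## 2. Main result

For a proper function $f$ and $t>0$, let $\partial^tf(x)$ be the set of $u$ for which (1.1) holds for *all* $y\in\mathbb{R}^n$, with $\partial^tf(x)=\emptyset$ when $f(x)=\infty$. These sets are known as level proximal subdifferentials; see [10], [13]. Put

$$\varphi(x)=\big(x,-\tfrac12\|x\|^2\big),\qquad A_f(w)=\operatorname*{argmin}_{x\in\mathbb{R}^n}\big\{f(x)-\langle w,\varphi(x)\rangle\big\}\quad(w\in\mathbb{R}^{n+1}).$$

Expanding the square gives

$$\big\langle(u+tx,t),\,\varphi(y)-\varphi(x)\big\rangle=\langle u,y-x\rangle-\tfrac t2\|y-x\|^2,$$

and therefore

$$u\in\partial^tf(x)\iff x\in A_f(u+tx,t). \tag{2.1}$$

The first lemma is standard; see for example [12, Lemma 3.4].

**LEMMA 2.1.** *If $f$ is proper and bounded below by a quadratic, then the sets $\partial^tf(x)$ increase with $t$, and their union is $\partial_pf(x)$.*

PROOF. The sets clearly increase and lie in $\partial_pf(x)$. Let $u\in\partial_pf(x)$, so that (1.1) holds with some $t_0$ for $\|y-x\|<\delta$. On the set $\|y-x\|\ge\delta$, the continuous function

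$$y\mapsto\frac{f(x)+\langle u,y-x\rangle+c\,(1+\|y\|^2)}{\|y-x\|^2}$$

tends to $c$ at infinity, so it is bounded above by some $t_1/2$. By (1.2), inequality (1.1) then holds for all $y$ with $t=\max\{t_0,t_1\}$. ∎

The second lemma is the elementary half of Rockafellar's theorem [9], applied to the inverse mapping. The proof is his.

**LEMMA 2.2.** *If $T:\mathbb{R}^{n+1}\rightrightarrows\mathbb{R}^{n+1}$ is maximal cyclically monotone, then there is a proper lower semicontinuous $g:\mathbb{R}^{n+1}\to\mathbb{R}\cup\{\infty\}$ such that*

$$T(w)=\operatorname*{argmin}_p\{g(p)-\langle w,p\rangle\}\quad\text{for all }w. \tag{2.2}$$

PROOF. By maximality the graph of $T$ contains some pair $(w_0,p_0)$. Fix it and set

$$g(p)=\sup\sum_{i=0}^m\langle w_i,\,p_{i+1}-p_i\rangle,\qquad p_{m+1}:=p,$$

where the supremum is over all $m\ge0$ and all chains $(w_1,p_1),\dots,(w_m,p_m)$ in the graph. As a supremum of affine functions, $g$ is lower semicontinuous and never $-\infty$. It is proper because $g(p_0)\le0$ by (1.4).

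If $p\in T(w)$, appending $(w,p)$ to each chain gives $g(q)\ge g(p)+\langle w,q-p\rangle$ for all $q$. This is the inclusion $\subset$ in (2.2). The right side of (2.2) defines a cyclically monotone mapping, as one sees by adding the inequalities $\langle w_i,p_{i+1}-p_i\rangle\le g(p_{i+1})-g(p_i)$ around a cycle. Maximality gives equality. ∎

We can now state and prove Poliquin's theorem. Write $e=(0,1)\in\mathbb{R}^n\times\mathbb{R}$, and let $\operatorname{con}$ denote the convex hull.

**THEOREM 2.3 (Poliquin).** *A mapping $\Gamma:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ equals $\partial_pf$ for some proper lower semicontinuous $f$ bounded below by a quadratic if and only if there are $\bar t>0$ and mappings $M_t:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$, $t\ge\bar t$, with the following two properties.*

*(a) For each $x$, the sets $M_t(x)$ increase with $t$, and their union is $\Gamma(x)$.*

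*(b) On $H=\mathbb{R}^n\times[\bar t,\infty)$ put $S(z,t)=(M_t+tI)^{-1}(z)=\{x: z-tx\in M_t(x)\}$. Then the mapping*

$$M(z,t)=\begin{cases}\operatorname{con}\varphi(S(z,t)), & t>\bar t,\\ \operatorname{con}\varphi(S(z,\bar t))+\{-\lambda e:\lambda\ge0\}, & t=\bar t,\\ \emptyset, & t<\bar t,\end{cases}$$

*has nonempty values on $H$ and is maximal cyclically monotone.*

NOTE. In the text of [8] the range of $\lambda$ appears as $\mathbb{R}$. It must be read as $\lambda\ge0$. Otherwise $M(z,\bar t)$ would contain a whole line parallel to $e$, monotonicity between $(z,\bar t)$ and $(z,\bar t+1)$ would fail, and (b) could never hold. Properness is implicit in [8]: the function $f\equiv\infty$ has no subgradients, whereas (a) and (b) force $\Gamma$ to have a nonempty graph.

PROOF. Both directions use the following restatement of (2.1):

$$M_t=\partial^tf\ \text{ for all }t\ge\bar t\iff S=A_f\ \text{ on }H. \tag{2.3}$$

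($\Longrightarrow$) Take $c$ as in (1.2), and put $\bar t=2c+2$ and $M_t=\partial^tf$. Lemma 2.1 gives (a). By (2.3), for $w=(z,t)\in H$ the set $S(w)$ consists of the minimizers in $x$ of

$$F(w,x):=f(x)-\langle w,\varphi(x)\rangle\ \ge\ \|x\|^2-\|z\|\,\|x\|-c. \tag{2.4}$$

Since $F$ is jointly lower semicontinuous and $f$ is proper, the minimum value $v(w)$ is finite and attained. Moreover:

$(*)$ *If $w_k\to w$ in $H$ and $x_k\in S(w_k)$, then a subsequence of $(x_k)$ converges to a point of $S(w)$.*

Indeed, $F(w_k,x_k)\le F(w_k,y)$ for every $y$. Taking one $y$ with $f(y)<\infty$ and using (2.4) shows that $(x_k)$ is bounded. By lower semicontinuity, any cluster point $x$ satisfies $F(w,x)\le F(w,y)$ for every $y$. This proves $(*)$. In particular $S(w)$ is compact, so $M(w)$ is nonempty, closed and convex for $w\in H$.

*Cyclic monotonicity.* Let $w,w'\in H$ and $x\in S(w)$. The inequality $v(w')\le F(w',x)$ says that $p=\varphi(x)$ satisfies

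$$\langle w'-w,\,p\rangle\le v(w)-v(w').$$

This is preserved by convex combinations of such $p$. When $t=\bar t$ it is also preserved by subtracting $\lambda e$ with $\lambda\ge0$, since then $\langle w'-w,e\rangle\ge0$. It therefore holds for all $p\in M(w)$, and summing around a cycle gives (1.3).

*Maximality.* Suppose that $(w,p)$, with $w=(z,t)$, can be added to the graph of $M$ without destroying cyclic monotonicity. Then

$$\langle w'-w,\,p'-p\rangle\ge0\quad\text{whenever }p'\in M(w'). \tag{2.5}$$

If $t<\bar t$, this fails at $w'=(z,\bar t)$, where the last coordinate of $p'$ can be arbitrarily negative. So $w\in H$. Let $q$ be the point of $M(w)$ nearest to $p$, and put $d=p-q$. Then

$$\langle d,\,r-q\rangle\le0\quad\text{for all }r\in M(w). \tag{2.6}$$

If $t=\bar t$, the choice $r=q-e$ gives $\langle d,e\rangle\ge0$. Hence, whether or not $t=\bar t$, the point $w_k=w+d/k$ lies in $H$ for large $k$. Choose $x_k\in S(w_k)$. By (2.5), $\langle d,\varphi(x_k)-p\rangle\ge0$, and so by $(*)$ there is $x\in S(w)$ with $\langle d,\varphi(x)-p\rangle\ge0$. Together with (2.6), this gives

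$$\|d\|^2=\langle d,\,p-\varphi(x)\rangle+\langle d,\,\varphi(x)-q\rangle\le0.$$

Thus $p=q\in M(w)$, which proves (b).

($\Longleftarrow$) Apply Lemma 2.2 to $M$, and let $f=g\circ\varphi$. This function is lower semicontinuous.

Fix $w\in H$. Since $M(w)$ is nonempty, so is $S(w)$, and $\varphi(S(w))\subset M(w)$. By (2.2), the function $g-\langle w,\cdot\rangle$ therefore attains its minimum over $\mathbb{R}^{n+1}$, a finite number $\mu$, at a point of the paraboloid $\varphi(\mathbb{R}^n)$. It follows that $f$ is proper, that it is bounded below by the quadratic $\mu+\langle w,\varphi(\cdot)\rangle$, and that

$$A_f(w)=\{y:\varphi(y)\in M(w)\}\supset S(w).$$

For the reverse inclusion, let $\varphi(y)\in M(w)$. Write $\varphi(y)=\sum_i\alpha_i\varphi(x_i)-\lambda e$, with finitely many $x_i\in S(w)$, weights $\alpha_i>0$ summing to $1$, and $\lambda\ge0$. Comparing coordinates gives $y=\sum_i\alpha_ix_i$ and

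$$\sum_i\alpha_i\|x_i-y\|^2=\sum_i\alpha_i\|x_i\|^2-\|y\|^2=-2\lambda\le0.$$

Every $x_i$ therefore equals $y$, so $y\in S(w)$.

Thus $S=A_f$ on $H$. By (2.3), $M_t=\partial^tf$ for all $t\ge\bar t$. Taking the union over $t$ and using (a) and Lemma 2.1, we obtain $\Gamma=\partial_pf$. ∎

The introduction of [8] lists monotonicity of each $M_t+tI$ as a further condition. The corollary below shows that this condition follows from (b), so that form of the theorem is proved as well. It also shows that the requirement in (a) that the sets increase is redundant.

**COROLLARY 2.4.** *Let $\bar t>0$, and let $(M_t)_{t\ge\bar t}$ satisfy (b). Then there is a proper lower semicontinuous $f$, bounded below by a quadratic, with $M_t=\partial^tf$ for all $t\ge\bar t$. Moreover, the sets $M_t(x)$ increase with $t$, and each $M_t+tI$ is monotone.*

PROOF. The proof of sufficiency obtained $M_t=\partial^tf$ without using (a), and the sets $\partial^tf(x)$ increase with $t$. If $x\in S(z,t)$ and $x'\in S(z',t)$, monotonicity of $M$ gives

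$$\langle z-z',\,x-x'\rangle=\big\langle(z,t)-(z',t),\,\varphi(x)-\varphi(x')\big\rangle\ge0.\qquad ∎$$
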